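\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Undecidability and a period criterion for one-shot chain rules\\ via nonlocal games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every telescoping identity between conditional entropies suggests a one-shot chain rule: the smooth max-entropies of one side should dominate the smooth min-entropies of the other, up to a dimension-free constant. Classically, every such rule is true when the error probabilities of its terms add up to less than one. We prove that for quantum states it is undecidable which rules are true. Here the systems and the error of each term are part of the input, and the total error may be required to lie below any fixed positive number.
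We also classify, at small error, the two-level rules whose regions are nonempty and cross within each level. Such a rule is true exactly when every component of its directed graph has period two. In particular, the sum of two false rules can be true.
Both results come from a correspondence between these rules and nonlocal games. The same construction gives a linear violation of a chain rule for the hypothesis testing and max mutual informations of three classical strings with quantum side information.
\end{abstract}

\section{Introduction}

Since the work of Shannon \cite{Sha}, much of information theory has been carried out by writing an entropic quantity as a telescoping sum in two different ways. The simplest instance is
\[
H(AB|C)=H(A|BC)+H(B|C).
\]
Such identities hold equally for the von Neumann entropy, and checking one is mechanical: expand every term and cancel.

If a resource is used only once, the relevant quantities are the smooth min- and max-entropies and their relatives \cite{Tom}. Identities then turn into inequalities with additive corrections, which should depend on the smoothing parameters and not on the dimensions. Vitanov, Dupuis, Tomamichel and Renner \cite{VDTR} proved eight such inequalities for the identity above, with the stated aim of establishing a complete entropy calculus.

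\begin{example}
One of the rules in \cite{VDTR} gives, for $\eps<1/20$ and every state $\rho^{ABC}$,
\[
H_{\max}^{\eps}(A|BC)+H_{\max}^{\eps}(B|C)\ \geq\ H_{\min}^{\eps}(AB|C)-6 .
\]
\end{example}

Further chain rules are known for the smooth max-information \cite{CBR,AMT} and for the smooth min-entropy of many systems \cite{MD}. Chakraborty and Kapshikar \cite{CK} proposed a general method for producing chain rules, in which a composed protocol is compared with a converse bound. They applied it to the mutual informations $I_H^\eps$ and $I_{\max}^\eps$. Their programme raises the question studied here: \emph{which identities have a one-shot form, and can any method find them all?}

One cannot simply add known rules, because an intermediate term appears once as a min-entropy and once as a max-entropy, and these do not cancel. Classically this does no harm, since a union bound proves every rule directly (Remark~\ref{rem:classical}). We show that the quantum situation is very different.

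\subsection{Our Contribution}

A \emph{region} is a set of systems. Two regions \emph{cross} if they intersect and neither contains the other. A term $H(X|Y)$ joins the regions $Y$ and $XY$. We draw it as an arc $Y\to XY$ if it is on the max-entropy side of the identity, and as the reverse arc otherwise. A rule is \emph{two-level} if its regions are divided into lower and upper ones, each term joins the two levels, and every lower region is contained in every upper region. The \emph{error} of a term is the square of its smoothing parameter, and plays the role of a failure probability.

\begin{theorem}[Informal]\label{thm:i1}
Fix $\delta>0$. Given an identity between conditional entropies of any number of systems, and a rational error for each term with total at most $\delta$, it is undecidable whether the one-shot rule holds for all quantum states. The true rules are not even recursively enumerable.
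\end{theorem}

Thus no sound calculus with mechanically checkable proofs derives all true one-shot chain rules. If we only ask whether a rule holds at \emph{sufficiently small} error, there is an exact answer for a large class.

\begin{theorem}[Informal]\label{thm:i2}
Consider a two-level rule whose regions are nonempty and cross pairwise within each level. If in every component of its graph the lengths of the directed cycles have greatest common divisor $2$, the rule holds at all sufficiently small errors. Otherwise it fails at all positive errors.
\end{theorem}

\begin{example}
On systems $E,X_1,X_2,X_3,Y_1,Y_2,Y_3$ put $H_{ij}=H(X_{\neq i}Y_j|X_iE)$. The identities
\[
H_{11}+H_{22}=H_{12}+H_{21},\qquad H_{11}+H_{22}+H_{33}=H_{12}+H_{23}+H_{31}
\]
are cycles of lengths $4$ and $6$. With max-entropies on the left and min-entropies on the right, both rules are false. Their sum is true at small error.
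\end{example}

Finally, a rule can fail at first order, also for mutual informations. Let $(X,Y)$ run over $(A,B)$, $(B,C)$ and $(C,A)$. The three differences $H(X|YE)-H(Y|XE)$ add up to zero, and so do the three differences $I(Y:XE)-I(X:YE)$.

\begin{theorem}\label{thm:i3}
For every $\eps\in(0,1)$ there is $c>0$ such that, for infinitely many $N$, there are independent uniform $N$-bit strings $A,B,C$ and side information $E$ on $O_\eps(N^2)$ qubits with
\[
H_{\min}^\eps(X|YE)\geq H_{\max}^\eps(Y|XE)+cN,\qquad I_H^\eps(Y:XE)\geq I_{\max}^\eps(X:YE)+cN
\]
for all three pairs $(X,Y)$.
\end{theorem}

\begin{remark}
Other limits of one-shot reasoning have been found recently. Collins \cite{Col} disproved simultaneous smoothing of overlapping marginals using tensor powers. On those states all telescoping identities still hold at first order. Wooltorton, Brown and Fawzi \cite{WBF} refuted a strengthening of a R\'enyi chain rule for channels by a classical example. Conditional Shannon entropy inequalities are undecidable \cite{CTL}, for reasons lying in the set of entropy vectors itself. In Theorem~\ref{thm:i1}, by contrast, the von Neumann statement is a triviality, and for $\delta<1$ the classical one-shot statement is always true.
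\end{remark}

\begin{remark}
We do not settle the small-error question outside the class of Theorem~\ref{thm:i2}. Nor do we show that Theorem~\ref{thm:i1} persists for a fixed number of systems.
\end{remark}

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} collects definitions and facts, and Section~\ref{sec:overview} describes the method. Section~\ref{sec:games} proves the correspondence with games. Sections~\ref{sec:period}, \ref{sec:undec} and \ref{sec:linear} prove Theorems~\ref{thm:i2}, \ref{thm:i1} and \ref{thm:i3}, in that order. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Definitions}
All spaces are finite-dimensional, and $\log$ is to base $2$.

\begin{definition}[One-shot quantities]
Let $D_{\max}^\eps(\rho\|\sigma)$ be the least $r$ such that $\rho'\le2^r\sigma$ for some subnormalised $\rho'$ within purified distance $\eps$ of $\rho$. Let $D_H^\eps(\rho\|\sigma)=-\log\min\{\Tr\Pi\sigma:0\le\Pi\le\I,\ \Tr\Pi\rho\geq1-\eps\}$. With $Z$ purifying $XY$ and $\sigma^Y$ ranging over states,
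\[
H_{\min}^\eps(X|Y)=-\min_{\sigma}D_{\max}^\eps(\rho^{XY}\|\I^X\otimes\sigma^Y),\qquad H_{\max}^\eps(X|Y)=-H_{\min}^\eps(X|Z).
\]
The quantities $I_H^\eps(X:Y)$ and $I_{\max}^\eps(X:Y)$ are the divergences $D_H^\eps$ and $D_{\max}^\eps$ of $\rho^{XY}$ from $\rho^X\otimes\rho^Y$. (The version of $I_{\max}^\eps$ in \cite{CK} also smooths the marginals.)
\end{definition}

\begin{definition}[Chain rule]
A \emph{rule} is a finite directed multigraph without isolated vertices, together with a positive integer weight $f_e$ on each arc. Its vertices are distinct regions, each arc joins two nested regions, and at each vertex the incoming weight equals the outgoing weight. For $S\subset T$ put
\[
h^\eps_{S\to T}=H_{\max}^{\sqrt\eps}(T\setminus S|S),\qquad h^\eps_{T\to S}=-H_{\min}^{\sqrt\eps}(T\setminus S|S).
\]
The rule \emph{holds with errors} $\eps_e\in(0,1)$ if $\sum_ef_eh_e^{\eps_e}$ is bounded below over all states of all dimensions. A two-level rule is \emph{crossing} if any two nonempty regions on the same level cross.
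\end{definition}

The condition on the weights says precisely that the corresponding sum of von Neumann entropies cancels term by term.

\begin{definition}[Information density]
Let $\rho$ and $\sigma\geq0$ have eigenvalues $\lambda_i,\mu_j$ and eigenbases $(\alpha_i),(\beta_j)$, with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. The Nussbaum--Szko\l a variable $\Lambda(\rho\|\sigma)$ \cite{NS} equals $\log(\lambda_i/\mu_j)$ with probability $\lambda_i|\langle\alpha_i|\beta_j\rangle|^2$. Put
\[
\hat H(X|Y)=-\Lambda(\rho^{XY}\|\I^X\otimes\rho^Y),\qquad \hat h_{S\to T}=-\hat h_{T\to S}=\hat H(T\setminus S|S).
\]
\end{definition}

Write $K_S=-\log\rho^S$, set to $0$ on the kernel, and $K_\emptyset=0$. By the Schmidt decomposition, $\hat H(X|Y)$ is distributed as the observable $K_Z-K_Y$ in a purification $\psi^{XYZ}$. In particular $\hat H(X|Z)$ is distributed as $-\hat H(X|Y)$. Complements $\bar S$ of regions will always include a purifying system $R$.

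\subsection{Facts}

\begin{fact}[{\cite[Section 6.3]{Tom}}]\label{fact:minmax}
If $\varphi,\vartheta\geq0$ and $\varphi+\vartheta<\pi/2$, then $H_{\min}^{\sin\varphi}\le H_{\max}^{\sin\vartheta}-2\log\cos(\varphi+\vartheta)$. Since $\cos(\varphi+\vartheta)\geq1-\sin^2\varphi-\sin^2\vartheta$, an arc $e$ and its reverse $\bar e$ satisfy
\[
h_e^{\eps}+h_{\bar e}^{1-\eps-\delta}\geq-2\log(1/\delta).
\]
\end{fact}

\begin{fact}[Weyl, Rotfel'd, H\"older; see \cite{Bha}]\label{fact:matrix}
For a square matrix $X$ we have $|\det(\I+X)|\le\det(\I+|X|)$. If $g$ is concave and increasing with $g(0)=0$, then $\Tr g(|X+Y|)\le\Tr g(|X|)+\Tr g(|Y|)$. Finally, $\Tr|X_1\cdots X_{2k}|^{1/k}\le\prod_i\norm{X_i}_2^{1/k}$.
\end{fact}

\begin{fact}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}]\label{fact:mip}
From a Turing machine one can compute a finite two-player one-round game with the following properties. If the machine halts, the game is won with certainty by projective measurements on a finite-dimensional maximally entangled state. If it does not halt, no finite-dimensional strategy wins with probability above $1/2$.
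\end{fact}

We also use standard properties of directed graphs. Each component of a rule is strongly connected. Its \emph{period} $p$ is the greatest common divisor of the lengths of its directed cycles. Its vertices can be labelled modulo $p$ so that every arc raises the label by one. Each vertex lies on closed walks of all sufficiently large lengths divisible by $p$.

\section{Overview of Techniques}\label{sec:overview}
\subsection{The Main Idea}
Up to constants, $h_e^\eps$ is an upper quantile of $\hat h_e$. Relations of this kind are well known \cite{TH,Li}. Appendix~\ref{app:quantile} proves the version we use.

\begin{lemma}\label{lem:quantile}
Let $0\le\eps<1$, $0<\delta<1$ and $\Lambda=\Lambda(\rho\|\sigma)$.
\begin{enumerate}
\item If $\Pr[\Lambda>r]\le\eps$, then $D_{\max}^{\sqrt\eps}(\rho\|\sigma)\le r+6+\log\frac1{1-\eps}$. If $\Pr[\Lambda<r]\le\eps$, then $D_H^\eps(\rho\|\sigma)\geq r$.
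\item If $\Pr[\hat h_e>r]\le\eps$, then $h_e^\eps\le r+6+\log\frac1{1-\eps}$.
\item $\Pr[\hat h_e>h_e^\eps+7+3\log\frac1\delta]\le\eps+\delta$.
\end{enumerate}
\end{lemma}

\begin{remark}\label{rem:classical}
For a classical distribution $P$, the density of $u\to v$ is $\log P(z_u)-\log P(z_v)$ with $z\sim P$. So all densities live on one probability space, and $\sum_ef_e\hat h_e=0$. By part 3 and the union bound, every rule holds classically when $\sum_e\eps_e<1$.
\end{remark}

In a two-level rule, the operators $K_S$ of the lower regions and $K_{\bar T}$ of the upper regions act on opposite sides of a single cut. They are therefore the observables of a Bell experiment, and the classical proof is a Bell inequality.

\begin{definition}[The game of a two-level rule]
A \emph{strategy} consists of a bipartite pure state, an observable $O_u$ of Alice for each lower region $u$, and an observable $O_u$ of Bob for each upper region $u$. If the empty region occurs, we require $O_\emptyset=0$. The strategy \emph{wins with errors} $\eps_e$ if there are real numbers $w_e$ such that
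\[
\sum_ef_ew_e<0\qquad\text{and}\qquad\Pr[O_v>O_u+w_e]\le\eps_e\quad\text{for every arc }e=(u\to v).
\]
For a walk $W$, we write $w(W)$ for the sum of $w_e$ along it.
\end{definition}

\subsection{Issues with the Converse}
A state that violates a rule gives a winning strategy. The converse is harder, since the operators $K_S$ are determined by the state and cannot be chosen. We have to encode a given strategy so that the \emph{amount of entanglement} across each cut is a prescribed observable, although these observables do not commute. We first turn all measurements into Pauli measurements. We then make the entanglement across each cut equal to the rank of a binary matrix that depends on the Pauli outcomes.

After that we can work with games alone. The period criterion follows from a determinant identity. Undecidability follows by building an arbitrary game out of inequalities between observables.

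\section{Chain Rules as Nonlocal Games}\label{sec:games}

\begin{theorem}\label{thm:games}
Consider a two-level rule with errors $\eps_e$.
\begin{enumerate}
\item If $0<\delta<1$ and no strategy wins with errors $\eps_e+\delta$, then $\sum_ef_eh_e^{\eps_e}\geq-(7+3\log\frac1\delta)\sum_ef_e$ for every state.
\item If the rule is crossing and some strategy wins with errors strictly below $\eps_e$, then there are states on $O(n^2)$ qubits with $\sum_ef_eh_e^{\eps_e}\le-\Omega(n)$.
\end{enumerate}
\end{theorem}

The second part rests on the following embedding.

\begin{proposition}\label{prop:embed}
Let $\mathcal A$ and $\mathcal B$ be disjoint families of nonempty regions, each pairwise crossing. Take a bipartite pure state, with integer-valued observables $O_u$ of Alice for $u\in\mathcal A$ and of Bob for $u\in\mathcal B$, and let $\delta>0$. For all large $n$ there are a state on $O(n^2)$ qubits and numbers $c_u$ with the following property. Whenever $S\in\mathcal A\cup\{\emptyset\}$ is contained in $T\in\mathcal B$, there is a coupling under which
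\[
\bigl|\hat H(T\setminus S|S)-(c_T-c_S)-n(O_T-O_S)\bigr|\le2\sqrt n
\]
with probability at least $1-\delta$. Here $c_\emptyset=O_\emptyset=0$. If one system $E$ belongs to all regions, every other system apart from the purifier needs only $O(n)$ qubits.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
For part 1, purify the state and give Alice the union of the lower regions. Take $O_S=K_S$ for lower regions, $O_T=K_{\bar T}$ for upper regions, and $w_e=h_e^{\eps_e}+7+3\log\frac1\delta$. By Lemma~\ref{lem:quantile} the errors are at most $\eps_e+\delta$, so $\sum_ef_ew_e\geq0$.

For part 2, multiply the observables by a large $\lambda$ and round down. The resulting integer-valued strategy still wins, with $\lambda w_e+1$ as the new $w_e$. Proposition~\ref{prop:embed} and Lemma~\ref{lem:quantile} give $h_e^{\eps_e}\le c_v-c_u+nw_e+O(\sqrt n)$ for $e=(u\to v)$. The numbers $c_u$ cancel in the weighted sum.
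\end{proof}

The rest of this section proves Proposition~\ref{prop:embed}.

\subsection{Reduction to Pauli Measurements}
Call an observable \emph{Pauli-readable} if it is a function of commuting Hermitian Pauli operators.

\begin{lemma}\label{lem:pauli}
Given observables $O_1,\dots,O_k$ on one space and $\delta>0$, there are an isometry $V$ into qubits and Pauli-readable observables $O_i'$, with values among those of $O_i$, such that $\norm{\mathbf 1[O_i'=a]V-V\mathbf 1[O_i=a]}\le\delta$ for all $i$ and $a$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pauli}.
\end{proof}

Apply the lemma to each player. This changes the joint distributions by an arbitrarily small amount. List the resulting Pauli operators as $\sigma_1,\dots,\sigma_m$, with a separate nonempty block of the list for each region. The isometry
\[
\phi\longmapsto2^{-m/2}\sum_{b\in\F_2^m}\ket b\otimes\sigma_1^{b_1}\cdots\sigma_m^{b_m}\phi
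\]
intertwines $\sigma_i$ with $\mathsf X_i\prod_j\mathsf Z_j$ on the first register, where $j>i$ runs over the operators anticommuting with $\sigma_i$. These belong to other regions of the same player. Append the qubits of the second register to any one block.

Let $N(u)$ be the set of the other regions in the family of $u$. We may now assume that the state $\phi$ is a function of bit strings $b=(b_u)_u$, and that
\[
O_u=g_u\bigl(t_u,(b_v)_{v\in N(u)}\bigr),
\]
where $g_u$ is integer-valued and $t_u$ is the value of block $u$ in the Hadamard basis. None of this depends on $n$.

\subsection{The State}
For an integer-valued function $g$ on $\F_2^k$, form the block-diagonal matrix that has $1+\max g-g(s^*)$ copies of the row vector $s-s^*$, for every $s^*\in\F_2^k$. It is affine in $s$, and its rank is a constant plus $g(s)$. The coefficient matrices of $s_1,\dots,s_k$ are linearly independent. Apply this to $g_u$ and tensor with $\I_n$. We obtain binary matrices of size $O(n)$,
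\[
M_u=M_u^0+\sum_lt_{u,l}M_{u,l}+\sum_{v\in N(u)}M_{uv}(b_v),\qquad\rk M_u=\text{const}+n\,g_u ,
\]
where $M_{uv}$ is linear and every nontrivial combination of the $M_{u,l}$ has rank at least $n$.

Introduce binary vectors $x_u$ and $y_u$, indexed by the rows and the columns of $M_u$. Every system in $u$ holds a copy of $x_u$, and every system in $\bar u$ holds a copy of $y_u$. Define
\[
\mathbf b_u=(x_u^{T}M_{u,l}\,y_u)_l .
\]
The matrix $M_{uv}(\mathbf b_v)$ is bilinear in $x_v$ and $y_v$. Expanding it in the coordinates of $x_v$ gives a factorisation
\[
M_{uv}(\mathbf b_v)=F_{uv}(y_v)\,G_{uv}(x_v),\qquad G_{uv}(x_v)=x_v\otimes\I,
\]
with inner dimension $O(n^2)$. For $v\in N(u)$, introduce vectors $\xi_{uv}$ and $\eta_{uv}$ of that length. The first is held by one system $E_{uv}\in u\cap v$, taken to be $E$ when possible. The second is held by the purifier $R$. Put
\begin{align*}
\Theta_{uv}&=\xi_{uv}\cdot\eta_{uv}+x_u^{T}F_{uv}(y_v)\,\eta_{uv}+\xi_{uv}^{T}\,G_{uv}(x_v)\,y_u,\\
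\Theta&=\sum_ux_u^{T}M_u^0y_u+\sum_u\sum_{v\in N(u)}\Theta_{uv}.
\end{align*}
One can read $\Theta_{uv}$ as two sets of Pauli measurements on shared EPR pairs, with commutation matrix $M_{uv}(\mathbf b_v)$. A related use of commuting and anticommuting Pauli operators appears in the $f$-routing protocol of Bogner \cite{Bog}.

Let $z$ range over the values of all the variables, and let $\ket z$ be the basis state in which each system stores its copies. Define
\[
V_n\phi=\kappa\sum_z\phi(\mathbf b(z))\,(-1)^{\Theta(z)}\ket z,\qquad\kappa^2=\#\{b\}/\#\{z\}.
\]
For uniform $z$, every nontrivial parity of $\mathbf b(z)$ is a bilinear form of rank at least $n$, so its bias is at most $2^{-n}$. Hence $\mathbf b(z)$ is asymptotically uniform and $V_n^\dagger V_n\to\I$. Our state $\Psi$ is $V_n\phi$, normalised. The systems have the claimed sizes.

\subsection{The Entanglement Across a Cut}
Fix $w\in\mathcal A\cup\mathcal B$. Consider the eigenbasis of $O_w$ given by the standard basis on the blocks in $N(w)$ and the Hadamard basis on all other blocks.

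\begin{lemma}\label{lem:flat}
There is a number $c_w$ such that, for each vector $\chi$ of this basis with eigenvalue $a$, the vector $V_n\chi$ has a flat Schmidt spectrum across $w:\bar w$, of rank $(1+o(1))2^{c_w+na}$.
\end{lemma}

\begin{proof}
Say that a side of the cut \emph{knows} a variable if it holds a copy of it. A phase whose variables are all known to one side can be removed by a local unitary.

First let $u\neq w$. Some side meets both $u$ and $\bar u$, and so knows $x_u$ and $y_u$. It removes $x_u^TM_u^0y_u$, and also the phase $t_u\cdot\mathbf b_u$ if $\chi$ contributes one. We next reduce $\Theta_{uv}$ to $\xi_{uv}\cdot\eta_{uv}$. There are three cases.
\begin{enumerate}
\item The side containing $E_{uv}$ is a subset of $u$. The other side then strictly contains $\bar u$. As $v$ crosses $u$, that side knows $x_u,y_u,x_v,y_v$ and $\eta_{uv}$. It removes the second term of $\Theta_{uv}$, and then substitutes $\eta_{uv}\mapsto\eta_{uv}+G_{uv}(x_v)y_u$.
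\item The side containing $R$ is a subset of $\bar u$. This is symmetric to the first case.
\item Otherwise the side containing $E_{uv}$ knows $\xi_{uv},x_v,y_u$, and the side containing $R$ knows $\eta_{uv},y_v,x_u$. Both cubic terms are removed directly.
\end{enumerate}

Now let $u=w$ and $v\in N(w)$. Both sides know $x_v$ and $y_v$, and over $\F_2$
\[
\Theta_{wv}=(\xi_{wv}+F_{wv}^Tx_w)\cdot(\eta_{wv}+G_{wv}y_w)+x_w^TM_{wv}(\mathbf b_v)y_w .
\]
The two brackets are local substitutions. None of these steps interfere, since each pair $\xi_{uv},\eta_{uv}$ occurs only in $\Theta_{uv}$.

What remains is a uniform superposition with phase $x_w^TM_wy_w+\sum\xi_{uv}\cdot\eta_{uv}$, where $M_w$ is evaluated at the labels of $\chi$. It is restricted by $\mathbf b_v=b_v$ for $v\in N(w)$. This restriction involves only variables known to both sides, and it keeps a fraction of their values that is asymptotically independent of $\chi$. The vector is thus a tensor product of factors with flat spectra. The factor in $x_w,y_w$ has Schmidt rank $2^{\rk M_w}$, and the lemma follows.
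\end{proof}

View vectors as matrices across this cut, and put $\Phi_a=V_n\mathbf 1[O_w=a]\phi$. This is a bounded combination of a bounded number of the vectors in Lemma~\ref{lem:flat}. Therefore
\[
\norm{\Phi_a}_\infty=O(2^{-(c_w+na)/2}),\qquad\norm{\Phi_a}_1=O(2^{(c_w+na)/2}).
\]
Any part of the Schmidt decomposition of $\Psi$ on which $K_w<r$ has trace norm at most $2^{r/2}$. Any part on which $K_w>r$ has operator norm at most $2^{-r/2}$. So $\Phi_a$ has inner product $O(2^{-\sqrt n/2})$ with every part of $\Psi$ that lies outside the window $|K_w-c_w-na|\le\sqrt n$.

Let $\Psi_a$ be the part inside the window. It is the same vector whether we use $K_w$ or $K_{\bar w}$. Up to $o(1)$,
\[
\norm{\Phi_a}^2=\langle\Phi_a,\Psi\rangle=\langle\Phi_a,\Psi_a\rangle=\langle\Psi,\Psi_a\rangle=\norm{\Psi_a}^2 ,
\]
and hence $\norm{\Psi_a-\Phi_a}\to0$.

For $S\subset T$, the probability that $K_S$ is in window $a$ and $K_{\bar T}$ is in window $a'$ is the inner product of the two corresponding parts of $\Psi$. It therefore tends to $\langle\phi,\mathbf 1[O_S=a]\mathbf 1[O_T=a']\phi\rangle$. Since $\hat H(T\setminus S|S)$ is distributed as $K_{\bar T}-K_S$, this proves Proposition~\ref{prop:embed}. \qed

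\section{The Period Criterion}\label{sec:period}
We now state Theorem~\ref{thm:i2} formally. The period of a component of a two-level rule is always even.

\begin{theorem}\label{thm:period}
\begin{enumerate}
\item If every component of a two-level rule has period $2$, then there is $\eps_0>0$ such that the rule holds whenever all errors are at most $\eps_0$.
\item If a crossing two-level rule with nonempty regions has a component of period at least $4$, then for any positive errors it fails by $\Omega(n)$ on states of $O(n^2)$ qubits.
\end{enumerate}
\end{theorem}

\subsection{Period Two}
We compare a positive operator with nilpotent ones through perturbation determinants, a method from the theory of Volterra operators \cite{GK}. A scalar relative of the argument is the theorem of Neuwirth and Newman \cite{NN} that positive $H^{1/2}$ functions are constant.

\begin{lemma}\label{lem:poly}
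For each odd $k_0\geq3$ there is a real polynomial $q(s)=1+\sum_{k=k_0}^{k_1}\alpha_ks^k$ with $q\geq\frac12$ on $[0,\infty)$ and $\int_0^\infty s^{-2}\ln q(s)\,ds<0$.
\end{lemma}

\begin{proof}
Let $n$ be even, let $T_n$ be the Chebyshev polynomial, and put
\[
q(s)=1-\frac12\left(\frac{1-T_n(1-s/n^2)}2\right)^{k_0}.
\]
On $[0,2n^2]$ we have $\frac12\le q\le1$. Beyond this interval $1\le q\le(2s/n^2)^{nk_0}$, which contributes $O(k_0/n)$ to the integral. Since $T_n(1-s/n^2)\to\cos\sqrt{2s}$, the contribution of $[1,2]$ tends to a negative number. Take $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}, part 1]
By Theorem~\ref{thm:games} it suffices to exclude a strategy that wins with all errors equal to a small $\eps$. Such a strategy wins on some component, so assume that the graph is connected.

\emph{Negative walks.} Let $F=\sum_ef_e$. The weights $f$ decompose into at most $F$ simple cycles. So the simple cycle $C_0$ minimising $w$ has $w(C_0)=-g<0$. For any simple cycle $C$, the weights $f-C$ also decompose into at most $F$ simple cycles, whence $w(C)\le Fg$. A closed walk $W$ of length $l$ therefore has $w(W)\le lFg$.

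Fix a lower vertex $u$ on $C_0$. As the period is $2$, every large even number is the length of a closed walk at $u$ that consists of a walk of bounded length followed by repetitions of $C_0$. Hence there is an odd $k_0\geq3$, depending only on the rule, such that for each $k\geq k_0$ some closed walk $W_k$ at $u$ has length $2k$ and $w(W_k)<0$.

\emph{Nilpotent approximations.} Let $M$ be the coefficient matrix of the state $\psi$, and let $\rho=MM^\dagger$. For $e=(v\to v')$, let $M_e$ be the coefficient matrix of $\mathbf 1[O_{v'}\le O_v+w_e]\psi$. Then $\norm{M_e}_2\le1$ and $\norm{M-M_e}_2\le\sqrt\eps$. For $W_k=(e_1,\dots,e_{2k})$ put
\[
N_k=M_{e_1}M_{e_2}^\dagger\cdots M_{e_{2k-1}}M_{e_{2k}}^\dagger,\qquad\Delta_k=N_k-\rho^k .
\]
The block $\mathbf 1[O_u=a]\,N_k\,\mathbf 1[O_u=a']$ vanishes unless $a'\le a+w(W_k)<a$. So all the $N_k$ are strictly triangular in one basis. Replacing one factor at a time and using Fact~\ref{fact:matrix} gives
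\[
\Tr|\Delta_k|^{1/k}\le2k\,\eps^{1/(2k)} .
\]

\emph{The determinant.} Take $q$ from Lemma~\ref{lem:poly}. For every $r>0$,
\[
1=\det\Bigl(\I+\sum_k\alpha_kr^kN_k\Bigr)=\det q(r\rho)\cdot\det\Bigl(\I+q(r\rho)^{-1}\sum_k\alpha_kr^k\Delta_k\Bigr).
\]
Since $\norm{q(r\rho)^{-1}}_\infty\le2$, Fact~\ref{fact:matrix} gives
\[
0\le\Tr\ln q(r\rho)+\sum_k\Tr\ln\bigl(\I+2|\alpha_k|r^k|\Delta_k|\bigr).
\]
Integrate against $dr/r^2$, one eigenvalue at a time. Put $\gamma_k=\int_0^\infty r^{-2}\ln(1+2|\alpha_k|r^k)\,dr$, which is finite. As $\Tr\rho=1$, we obtain
\[
0\le\int_0^\infty\frac{\ln q(s)}{s^2}\,ds+\sum_{k=k_0}^{k_1}2k\gamma_k\,\eps^{1/(2k)} .
\]
The integral is negative and $q$ depends only on the rule. This is a contradiction for small $\eps$.
\end{proof}

\subsection{Larger Periods}
For $p=4$, the next lemma is the maximal violation of the CGLMP inequality \cite{CGLMP} proved by Zohren, Reska, Gill and Westra \cite{ZRGW}. We use the same type of measurements for every even $p\geq4$.

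\begin{lemma}\label{lem:stairs}
For even $p\geq4$ and $\eps>0$ there are a bipartite state and integer-valued observables $O_j$, $j\in\mathbb Z_p$, belonging alternately to Alice and Bob, with $\Pr[O_{j+1}\geq O_j+1]>1-\eps$ for every $j$.
\end{lemma}

\begin{proof}
Let $\theta_s=2\pi s/d$ for $0\le s<d$, and let $\ket{x}=d^{-1/2}\sum_se^{ix\theta_s}\ket s$ for real $x$. The $j$th measurement uses the basis $\{\ket x:x=k+j/p,\ 0\le k<d\}$, complex conjugated for Bob, and outputs $px$. The state is proportional to $\sum_sg(\theta_s)\ket{ss}$, where $g$ is real and continuous on $[0,2\pi]$ with mean square $1$.

The difference between the labels $x$ of measurements $j+1$ and $j$ lies in $\mathbb Z+1/p$. By convergence of Riemann sums, the probability that it equals $k+1/p$ tends, as $d\to\infty$, to the squared modulus of the $k$th Fourier coefficient of $g(\theta)e^{-i\theta/p}$. This holds for both parities of $j$ because $g$ is real. So it suffices to make the coefficients with $k<0$ small in $\ell^2$.

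Let $g_\gamma=(2\sin(\theta/2))^{-\gamma}$ with $0<\gamma<2/p\le1/2$. This function is square integrable, and
\[
g_\gamma(\theta)\,e^{-i(\theta-\pi)/p}=(1-e^{i\theta})^{-\gamma}\,e^{-i(2/p-\gamma)(\theta-\pi)/2}.
\]
The first factor on the right has no negative Fourier coefficients. The second tends uniformly to $1$ as $\gamma\uparrow2/p$. Take for $g$ a continuous approximation of the normalised $g_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}, part 2]
Label the component modulo its period $p$, with even labels on the lower regions. Give a vertex labelled $j$ the observable $-O_j$, and take $w_e=-1$. On the other components let all observables and all $w_e$ be zero. This strategy wins with arbitrarily small errors, and Theorem~\ref{thm:games} applies.
\end{proof}

\section{Undecidability}\label{sec:undec}
The following is the formal version of Theorem~\ref{thm:i1}.

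\begin{theorem}\label{thm:undec}
From a Turing machine and a rational $\delta\in(0,1)$ one can compute a crossing two-level rule, rational errors with $\sum_e\eps_e\le\delta$, and a number $C$, with the following properties.
\begin{enumerate}
\item If the machine does not halt, then $\sum_ef_eh_e^{\eps_e}\geq-C$ for all states.
\item If it halts, then $\sum_ef_eh_e^{\eps_e}\le-\Omega(n)$ for some states on $O(n^2)$ qubits.
\end{enumerate}
\end{theorem}

The construction uses long paths with very small errors. Such a path compares the \emph{distributions} at its two ends, while allowing the observable to rotate freely along the way. This is the effect behind chained Bell inequalities \cite{BKP}.

\subsection{The Rule}
Take the game $\mathcal G$ of Fact~\ref{fact:mip}, with disjoint question sets for the two players. An \emph{index} is a pair consisting of a question and an answer. Two indices \emph{conflict} if they give different answers to one question, or if they form a losing combination for a pair of questions that can be asked.

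Let $\ell$ be $100$ times the number of answers. A \emph{profile} assigns an integer $0\le k_i\le\ell$ to each index, such that the indices of each question have total at least $0.99\ell$. There are finitely many profiles. We build one graph for each profile, and join these graphs at the vertex $\emptyset$. A strategy that wins on the union wins on one of the graphs. Conversely, a strategy that wins on one graph extends by zeros to the union.

Fix a profile and discard the indices with $k_i=0$. Let $d>2\ell$ and an odd $L$ be integers, chosen below. The graph has the following vertices.
\begin{itemize}
\item The upper vertices are $m$, $a_\circ$, and $a_i$ for each index $i$.
\item The lower vertices are $\emptyset$, $m'$, and $b_{ij}$ for each index $i$ and each $j$ that conflicts with $i$ or equals a dummy symbol $*$.
\item There are also the interior vertices of the paths in the table, which alternate between the levels.
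\end{itemize}
Each arc has a \emph{mass} $k_e$.
\begin{center}
\begin{tabular}{l|l}
arcs & mass\\\hline
two parallel arcs $\emptyset\to a_i$ & $0$ and $k_i$\\
$\emptyset\to a_\circ$ & $\ell$\\
$a_i\to b_{ij}$ and $a_\circ\to b_{ij}$ & $0$\\
$a_j\to b_{ij}$, for $j\neq *$ & $k_i$\\
$m\to m'$ & $1$\\
separate paths of $L$ arcs to $m$, from $m'$ and from each $b_{ij}$ & $0$\\
$m\to\emptyset$ & $0$
\end{tabular}
\end{center}
Put $\eta=10/L^2$ and $\eps_e=k_e/d+\eta$. We first take $d$ so large that $\sum k_e/d\le\delta/2$, the sum running over all the graphs. The number of arcs is $O(L)$, so $\sum\eps_e\le\delta$ for large $L$.

Let $C_0$ be the cycle formed by $m\to m'$ and the path back to $m$. For each simple path $\pi$ from $\emptyset$ to $m$, let $W_\pi$ be the closed walk that follows $\pi$, repeats $C_0$ until the total mass is $d-1$, and returns by $m\to\emptyset$. The weights are the multiplicities of the arcs in
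\[
f=C_0+4\sum_\pi W_\pi .
\]
Define $w_e^*=-k_e$, except that $w^*_{m\to\emptyset}=d-1$. Then $w^*(C_0)=-1$ and $w^*(W_\pi)=0$, so $\sum_ef_ew_e^*=-1$.

It remains to name the regions. Use a system $E$ and one further system for each vertex other than $\emptyset$. A nonempty lower region consists of $E$ and its own system. An upper region consists of its own system and all the lower regions. The resulting rule is two-level and crossing.

\subsection{If the Machine Halts}
Transposing the second player's measurements gives projections $P_i$ on some $\mathbb C^D$. They sum to $\I$ for each question, and $P_iP_j=0$ whenever $i$ and $j$ conflict. The numbers $k_i=\lfloor\ell\rk P_i/D\rfloor$ form a profile. Tensor with $\mathbb C^\ell$ and shrink each $P_i$ to a subprojection of rank $k_iD$. Regard $\mathbb C^{D\ell}$ as the range of a projection $P_\circ$ on $\mathbb C^{Dd}$.

We use the maximally entangled state of dimension $Dd$, and transpose all of Bob's observables. Call an observable a \emph{staircase} if it has the eigenvalues $0,-1,\dots,-(d-1)$, each with multiplicity $D$. Put
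\[
O_{a_i}=-k_i(\I-P_i),\qquad O_{a_\circ}=-\ell(\I-P_\circ).
\]
Let $O_{b_{ij}}$ be a staircase whose top $k_i$ levels fill $P_i$, whose next $k_j$ levels fill $P_j$ if $j\neq*$, and whose top $\ell$ levels fill $P_\circ$. Let $O_m$ be any staircase. Let $O_{m'}$ equal $O_m-1$, except that it is $0$ on the lowest level of $O_m$. It is again a staircase.

Each arc outside the long paths now satisfies $O_v\le O_u+w_e^*$ except with probability $k_e/d$. Indeed, the arcs of mass $0$ never fail, those of mass $k_i$ fail exactly on $P_i$, the arc $\emptyset\to a_\circ$ fails on $P_\circ$, and $m\to m'$ fails on one level.

The two ends of a long path are conjugate by a unitary $U$. At its $s$th vertex use the conjugate by $U^{s/L}$, where $\norm{U^{1/L}-\I}_\infty\le\pi/L$. The probability that adjacent outcomes differ is the normalised squared Hilbert--Schmidt norm of the off-diagonal blocks of $U^{1/L}$. This is at most $\pi^2/L^2<\eta$.

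The strategy thus wins with errors strictly below $\eps_e$, and Theorem~\ref{thm:games} gives part 2.

\subsection{If the Machine Does Not Halt}
Suppose that a strategy with state $\psi$ wins on one of the graphs with errors $k_e/d+2\eta$. We derive a contradiction for large $L$.

For every arc $e=(u\to v)$ and every real $t$,
\begin{equation}\label{eq:step}
\Pr[O_v>t+w_e]\le\Pr[O_u>t]+k_e/d+2\eta .
\end{equation}
Only marginal distributions occur here, so \eqref{eq:step} can be iterated along a walk. Every walk we use has at most $(d+2)(L+1)$ arcs. Put $\zeta=2\eta(d+2)(L+1)$, which tends to $0$ as $L\to\infty$, and assume $\zeta<1/d$.

\emph{Step 1: $w$ is close to $w^*$.} Iterating \eqref{eq:step} along $W_\pi$ from $t=0$ gives
\[
\Pr[O_\emptyset>w(W_\pi)]\le1-1/d+\zeta<1 ,
\]
so $w(W_\pi)\geq0$. As the strategy wins, $w(C_0)<0$. Rescale so that $w(C_0)=-1$. Then $0\le w(W_\pi)<\frac14$ for every $\pi$.

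Choose one outgoing arc at each vertex other than $\emptyset$, taking $m\to\emptyset$ at $m$. These arcs form a spanning tree. By adding constants to the observables other than $O_\emptyset$, we can make $w=w^*$ on this tree. Then $w=w^*$ on $m\to m'$ as well.

It follows that $w(W_\pi)$ is the sum of $w_e-w_e^*$ over the first two arcs of $\pi$. Taking the second arc in the tree shows that $0\le w_e-w_e^*<\frac14$ on each arc leaving $\emptyset$. Hence $|w_e-w_e^*|<\frac14$ on every arc.

\emph{Step 2: projections.} We identify events with their projections. Bob's events
\[
P_i=\{O_{a_i}>-k_i+\tfrac14\},\qquad P_\circ=\{O_{a_\circ}>-\ell+\tfrac14\},\qquad\{O_{a_i}>\tfrac14\}
\]
have probabilities at most $k_i/d+\zeta$, $\ell/d+\zeta$ and $\zeta$, by the arcs leaving $\emptyset$.

Fix $b_{ij}$, and for $1\le s\le d$ let $F_s=\{O_{b_{ij}}>-s+\frac12\}$. The walk from $b_{ij}$ to $\emptyset$ that makes $d-s$ turns of $C_0$ has $w$-sum $s-1$. Iterating \eqref{eq:step} along it from $t=-s+\frac12$ gives
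\[
\Pr[F_s]\geq s/d-\zeta .
\]
Whenever the inequality of the arc $a_i\to b_{ij}$ holds, $F_{k_i}$ implies $P_i$. Comparing probabilities, these two events differ with probability $O(\zeta)$. The same argument applies to $F_\ell$ and $P_\circ$.

Now let $j\neq*$. The inequality of the arc $a_j\to b_{ij}$ fails on $F_{k_i}$ unless $O_{a_j}>\frac14$. This uses up the allowed error of that arc, to within $O(\zeta)$. So outside $F_{k_i}$ the inequality fails with probability $O(\zeta)$. When it holds, $F_{k_i+k_j}$ implies $P_j$. Comparing probabilities again, $F_{k_i+k_j}\setminus F_{k_i}$ and $P_j$ differ with probability $O(\zeta)$.

Write $\approx$ for equality up to $O(\sqrt\zeta)$ in norm. We have shown that
\[
P_i\psi\approx F_{k_i}\psi,\qquad P_\circ\psi\approx F_\ell\psi,\qquad P_j\psi\approx(F_{k_i+k_j}-F_{k_i})\psi .
\]
Alice's projections $F_s$ are nested, and they commute with Bob's projections. Consequently $P_iP_j\psi\approx0$ for conflicting indices.

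Let $Q_i$ be the projection $F_{k_i}$ of the vertex $b_{i*}$, and let $\varphi=P_\circ\psi$. Since $k_i\le\ell$, the same relations give $Q_i\varphi\approx P_i\varphi\approx Q_i\psi\approx P_i\psi$. Therefore $\norm\varphi^2\approx\ell/d$ and
\begin{equation}\label{eq:relations}
\norm{Q_i\varphi}^2\approx\norm{P_i\varphi}^2\approx k_i/d,\qquad Q_iQ_j\varphi\approx Q_iP_j\varphi\approx P_iP_j\varphi\approx0\quad(i,j\text{ in conflict}).
\end{equation}

\emph{Step 3: a strategy for $\mathcal G$.} The players share $\varphi/\norm\varphi$. The first player measures the projections $Q_i$ of her question in a fixed order and answers with the first success. The second does the same with the $P_i$. A player with no success answers arbitrarily.

Expand the products $Q_i\prod_j(\I-Q_j)$ and use \eqref{eq:relations}. The Kraus operator of a success at $i$ then acts on $\varphi$ approximately as $Q_i$, and likewise for the second player. So each player has a success with probability at least $0.99$, and conflicting successes have probability zero, both up to $O(d\sqrt\zeta)$. The winning probability is at least $0.98-O(d\sqrt\zeta)$.

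The implied constants come from finitely many triangle inequalities and are computable from $\mathcal G$. We can therefore compute an $L$ for which this probability exceeds $\frac12$, contradicting Fact~\ref{fact:mip}. With this $L$, no strategy wins with errors $\eps_e+\eta$. Theorem~\ref{thm:games} gives part 1 with $C=\lceil7+3\log\frac1\eta\rceil\sum_ef_e$. This proves Theorem~\ref{thm:undec}. \qed

\section{Proof of Theorem \ref{thm:i3}}\label{sec:linear}
Each of the families $\{AE,BE,CE\}$ and $\{ABE,BCE,ACE\}$ is pairwise crossing. Place the observables of Lemma~\ref{lem:stairs}, with $p=6$ and small error, in order along
\[
BE,\ ABE,\ AE,\ ACE,\ CE,\ BCE,
\]
and apply Proposition~\ref{prop:embed}. Then tensor the resulting state with its two cyclic relabellings of $A,B,C$. Each of $A,B,C$ now has $m=\Theta(n)$ qubits, and $E$ has $O(n^2)$.

Densities add under tensor products. Let $h=c_{ABE}+c_{BCE}+c_{ACE}-c_{AE}-c_{BE}-c_{CE}$. For large $n$ and each of the three pairs $(X,Y)$,
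\begin{equation}\label{eq:gap}
\Pr[\hat H(X|YE)<h+2n]\le\eps^2,\qquad\Pr[\hat H(Y|XE)>h-2n]\le\eps^2 .
\end{equation}

To make the three systems classical, apply independent uniformly random Pauli operators to $A,B,C$. Call the keys $A',B',C'$. They are independent uniform strings of $N=2m$ bits. Let $E'$ consist of $E$ and the three encrypted systems. Decrypting $A$ and $B$ is a unitary on $A'B'E'$, and it takes the pair
\[
\bigl(\rho^{A'B'E'},\ \I^{A'}\otimes\rho^{B'E'}\bigr)\quad\text{to}\quad\bigl(\tau\otimes\rho^{ABE},\ 2^m\,\tau\otimes\I^A\otimes\rho^{BE}\bigr),
\]
where $\tau$ is maximally mixed on $A'B'C$. So $\hat H(A'|B'E')$ is distributed as $\hat H(A|BE)+m$, and similarly for the other five terms. Thus \eqref{eq:gap} holds for the primed systems, with $h+m$ in place of $h$.

Finally, a uniform $N$-bit string $X$ satisfies $\Lambda(\rho^{XZ}\|\rho^X\otimes\rho^Z)=N-\hat H(X|Z)$ for every system $Z$. Lemma~\ref{lem:quantile} now gives both inequalities of the theorem with gap $4n-O_\eps(1)$. \qed

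\appendix
\section{Proof of Lemma \ref{lem:quantile}}\label{app:quantile}
\emph{Part 1.} Let $\psi$ purify $\rho$ with a system $Z$. Then $\Lambda$ is distributed as $-\log\sigma-K_Z$. Let $Q_i$ and $P_j$ be the spectral projections of $-\log\sigma$ and $K_Z$, on their supports, for the intervals $[i,i+1)$ and $[j,j+1)$. The vector
\[
\psi'=\sum_{i-j<r+1}(Q_i\otimes P_j)\psi
\]
has squared norm at least $1-\eps$. Viewed as a matrix, $(\sigma^{-1/2}Q_i\otimes P_j)\psi$ has operator norm at most $2^{(i-j+1)/2}$. For fixed $i-j$ these matrices have orthogonal row spaces and orthogonal column spaces. Summing the geometric series over $i-j$ gives $\norm{\sigma^{-1/2}\psi'}_\infty\le8\cdot2^{r/2}$. So the marginal of $\psi'$ is at most $2^{r+6}\sigma$. After normalisation, $\psi'$ is within purified distance $\sqrt\eps$ of $\psi$. This proves the first claim.

The second claim uses the test of \cite{Li}. Order the eigenvalues $\lambda_i$ of $\rho$ increasingly, and let $\Pi_i=\mathbf 1[\sigma\le2^{-r}\lambda_i]$. Let $\Pi$ project onto the span of the vectors $\Pi_i\alpha_i$. Then
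\[
\Tr\Pi\rho\geq\sum_i\lambda_i\norm{\Pi_i\alpha_i}^2=\Pr[\Lambda\geq r].
\]
The $i$th Gram--Schmidt vector lies in the range of $\Pi_i$, so $\Tr\Pi\sigma\le\sum_i2^{-r}\lambda_i=2^{-r}$.

\emph{Part 2.} By duality, every $h_e^\eps$ has the form $-H_{\min}^{\sqrt\eps}(X|Y)$, with $\hat h_e$ distributed as $\Lambda(\rho^{XY}\|\I^X\otimes\rho^Y)$. Apply part 1.

\emph{Part 3.} Suppose that $\Pr[\hat h_e>r]>\eps+\delta$. Then $\Pr[\hat h_{\bar e}>-r]\le1-\eps-\delta$, and part 2 gives $h_{\bar e}^{1-\eps-\delta}\le-r+6+\log\frac1\delta$. By Fact~\ref{fact:minmax}, $r\le h_e^\eps+6+3\log\frac1\delta$. \qed

\section{Proof of Lemma \ref{lem:pauli}}\label{app:pauli}
The idea of measuring a teleported state without its correction is due to Vaidman \cite{Vai}. The gate-by-gate removal of Clifford errors follows Speelman \cite{Spe}.

We treat the observables one at a time. Suppose that those already treated are Pauli-readable on a register $1$ of $r\geq3$ qubits. Extend the next observable to this register, using one of its own values on the complement. Clifford gates and the $\mathsf T$ gate generate a dense group up to phases. So after an arbitrarily small rotation, the next observable is $U^\dagger DU$, with $D$ diagonal and $U$ a circuit in these gates. We construct an isometry that intertwines it, and all the earlier ones, exactly with Pauli-readable observables.

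\subsection{Clifford Corrections}
The Clifford group modulo Pauli operators and phases is the nonabelian simple group $\Gamma=\mathrm{Sp}(2r,\F_2)$. We claim that every function $\F_2^m\to\Gamma$ is a product of constants and of functions $b\mapsto\mathsf{CZ}^{\beta}$. Here $\beta$ is a bit of $b$, and $\mathsf{CZ}$ acts on the first two qubits.

The argument is that of \cite{MR}. Fix $b^*$. For a set $B$ not containing $b^*$, let $\Gamma_B$ consist of the values at $b^*$ of the products that are trivial on $B$. It is a normal subgroup of $\Gamma$. If $B$ is a single point, $\Gamma_B$ contains $\mathsf{CZ}$, and so equals $\Gamma$. Since $\Gamma_{B\cup B'}\supseteq[\Gamma_B,\Gamma_{B'}]$, we get $\Gamma_B=\Gamma$ for every $B$. Taking $B$ to be the complement of $b^*$ proves the claim.

\subsection{The Isometry}
Adjoin $r$ EPR pairs on registers $2$ and $3$. Label the Bell basis of registers $1,2$ by the eigenvalue bits $b_0$ of the usual $2r$ commuting Pauli operators. By the teleportation identity, an input $\phi$ becomes proportional to
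\begin{equation}\label{eq:invariant}
\sum_b\ket b\otimes P(b)\,U'\phi ,
\end{equation}
where $b=b_0$, $U'=\I$, and $P(b)$ is a Pauli operator on register $3$ up to a phase.

A \emph{recorded gate} is the following operation. Adjoin $r$ new qubits in uniform superposition, with label $b_j$. Then coherently apply $\mathsf Z^{b_j}\mathsf{CZ}^{\beta_j}$ to register $3$, where $\beta_j$ is one of the bits of $b_0,\dots,b_{j-1}$.

We apply the gates of $U$ to register $3$ in turn, maintaining the form \eqref{eq:invariant}. Applying a gate $G$ replaces $U'$ by $GU'$, and $P(b)$ by the Clifford operator $GP(b)G^\dagger$. Write its inverse in $\Gamma$ as a product of the kind above. Apply this product, using a recorded gate for each factor $\mathsf{CZ}^\beta$. All the factors are Clifford operators, so the inserted $\mathsf Z^{b_j}$ only contribute a Pauli operator. The form \eqref{eq:invariant} is restored, with a longer string $b$.

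At the end $U'=U$. The new observable is then intertwined with a function of $b$ and of the standard-basis value of register $3$. This function is Pauli-readable.

\subsection{The Earlier Observables}
Expand register $3$ in the standard basis at each recorded gate, with values $s_1,s_2,\dots$. For fixed values, the phases of all the recorded gates multiply to $(-1)^{\sum_{j\geq0}t_j\cdot b_j}$. For $j\geq1$, the vector $t_j$ is $s_j$ plus a function of $s_{j+1},s_{j+2},\dots$.

So the new qubits are in the Hadamard-basis state $t=(t_1,t_2,\dots)$. This state determines all the $s_j$, and hence $t_0$. The factor $(-1)^{t_0\cdot b_0}$ is a Pauli operator on registers $1$ and $2$. The isometry therefore has the form
\[
\phi\longmapsto\sum_t\ket t\otimes\sigma_t\phi\otimes\chi_t ,
\]
where $\sigma_t$ is a Pauli operator on register $1$, and $\chi_t$ is a vector on registers $2,3$ that does not depend on $\phi$.

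An earlier observable $O$ is intertwined with $\sum_t\ket t\langle t|\otimes\sigma_tO\sigma_t^\dagger$. Conjugation by $\sigma_t$ only changes the signs of the Pauli operators that determine $O$. So this observable is a function of those operators and of the $\mathsf X$ operators of the new qubits, and it is Pauli-readable. \qed

\end{document}
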